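# Asymptotic normality of estimates in the flexible seasonal time series model with singular long-run covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flexible seasonal time series model, the local linear estimate has the same normal limit for strongly mixing errors and for weakly dependent errors. This limit degenerates when the long-run covariance of the errors is singular. We ask how fast the dependence must decay for the estimate, standardized by its own covariance matrix, to be asymptotically normal with no condition on the long-run covariance. For smooth kernels the two kinds of dependence give different answers. For strong mixing, the sharp condition is decay faster than every power. For $\kappa$- or $\lambda$-weak dependence at a regular rate $e^{-\varphi(r)}$, it is $\sum\varphi(r)/r^2=\infty$. Thus $e^{-r/\log r}$ suffices and $e^{-r/\log^2r}$ does not, even for bounded errors. The difference arises because the spectral density of a nonconstant strongly mixing sequence, Gaussian or not, cannot vanish to infinite order at the origin.

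**Keywords:** Flexible seasonal model; Local linear estimate; Weak dependence; Strong mixing; Over-differencing; Quasi-analyticity

**JEL classification:** C14; C22

## 1. Introduction and previous research

Let $y_{ij}$ be the observation in season $j$ of period $i$. The flexible seasonal model of Cai and Chen [3], which extends that of Burman and Shumway [2], is
$$
y_{ij}=\alpha(t_i)+\beta_j(t_i)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,d,\tag{1.1}
$$
where $t_i=i/n$ and $\sum_j\beta_j=0$. The error vectors $\mathbf e_i=(e_{i1},\dots,e_{id})'$ are centered and strictly stationary, with covariances $\mathbf R(k)$ and long-run covariance $\Sigma_0=\sum_{k\in\mathbb Z}\mathbf R(k)$.

Cai and Chen proved that the local linear estimate with bandwidth $h$ is asymptotically normal at the rate $\sqrt{nh}$ for strongly mixing errors. Kim and Pak [10] gave the same limit for $\kappa$- and $\lambda$-weakly dependent errors with polynomially decaying coefficients. In both papers the limiting covariance has the rank of $\Sigma_0$. If $\Sigma_0$ is singular, some combinations of the estimates have limit zero, and their distribution is left undetermined.

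This case is natural for seasonal data. Suppose that the errors, read in calendar order, form one stationary series with summable covariances and spectral density $f$. Then $\Sigma_0$ is circulant with eigenvalues $2\pi f(2\pi l/d)$. It is singular as soon as $f$ vanishes at the origin or at a seasonal frequency, as happens when a stationary noise is differenced or passed through a moving sum of $d$ terms.

Central limit theorems for dependent arrays such as [13, 14] give a nondegenerate limit only if the variance of the sum is at least of the order of the sum of the variances. This fails in the singular case. Robinson [16] allows spectral zeros in fixed-design regression, but requires errors that are linear in martingale differences. Leonov [12] showed that a stationary sequence with decaying covariances and $L^2$-bounded partial sums is a first difference; see also Bradley [1, Theorem 8.6]. Janson [9] made explicit that the undifferenced sequence inherits $m$-dependence. For Gaussian strongly mixing sequences, the theorem of Helson and Sarason [6] implies that spectral zeros have finite order.

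**Weak dependence and problems**

Let $X$ be a strictly stationary vector sequence. Its strong mixing coefficient $\alpha_X(r)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\sigma(X_k:k\le0)$ and $E'\in\sigma(X_k:k\ge r)$.

For the coefficients of [4, 5], take indices $s_1\le\dots\le s_u$ and $s_u+r\le t_1\le\dots\le t_v$. Let $F=F(X_{s_1},\dots,X_{s_u})$ and $G=G(X_{t_1},\dots,X_{t_v})$, where the functions are bounded and Lipschitz for the distance $\sum_i|x_i-y_i|$. Put $L_F=u\operatorname{Lip}F$ and $L_G=v\operatorname{Lip}G$. Then $\kappa_X(r)$ and $\lambda_X(r)$ are the best constants in
$$
|\operatorname{Cov}(F,G)|\le L_FL_G\,\kappa_X(r),
$$
$$
|\operatorname{Cov}(F,G)|\le\big(L_F\|G\|_\infty+L_G\|F\|_\infty+L_FL_G\big)\lambda_X(r).
$$

Our problem is to find the rates of decay that make the standardized estimate asymptotically normal whatever $\Sigma_0$ may be. Call $\varphi:[1,\infty)\to[0,\infty)$ *regular* if it is nondecreasing and unbounded and $\varphi(e^x)$ is convex. After a change on a bounded interval, this covers $k\log r$, $r^\gamma$ and $r/\log^\gamma r$. For smooth kernels the answer is as follows.

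| Bound on the dependence | Sharp condition |
|---|---|
| $\alpha_{\mathbf e}(r)=O(b(r))$, with $b$ nonincreasing | $b(r)=O(r^{-k})$ for every $k$ |
| $\kappa_{\mathbf e}(r)$ or $\lambda_{\mathbf e}(r)$ is $O(e^{-\varphi(r)})$, with $\varphi$ regular | $\sum_r\varphi(r)/r^2=\infty$ |

Theorem 2.1 proves sufficiency and gives the rate and the limiting variance in each direction. Theorem 2.2 shows that whenever the condition fails, there are bounded errors for which no centering and scaling give a normal limit.

## 2. Main results and proof of theorems

Put $\theta=(\alpha,\beta_1,\dots,\beta_{d-1})'$. Model (1.1) reads
$$
\mathbf Y_i=\mathbf A\theta(t_i)+\mathbf e_i,\qquad 
\mathbf A=\begin{pmatrix}\mathbf 1_{d-1}&\mathbf I_{d-1}\\1&-\mathbf 1_{d-1}'\end{pmatrix}.
$$
Fix $t\in(0,1)$ and a kernel $K$. Let $N=nh$, $x_k=(k-nt)/N$ and $S_l=N^{-1}\sum_{k=1}^nx_k^lK(x_k)$. The local linear estimate is
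$$
\hat\theta(t)=\sum_{k=1}^nw_{nk}\mathbf A^{-1}\mathbf Y_k,\qquad 
w_{nk}=\frac{K(x_k)}N\,\frac{S_2-S_1x_k}{S_0S_2-S_1^2}.
$$
Set $w_{nk}=0$ for other $k$. With $\xi_k=\mathbf A^{-1}\mathbf e_k$ we have $\hat\theta(t)-E\hat\theta(t)=\sum_kw_{nk}\xi_k$. Let $\mathbf V_n$ be the covariance matrix of $\hat\theta(t)$.

We write $\nabla X_k=X_k-X_{k-1}$ and $\hat K(x)=\int K(u)e^{-\mathrm ixu}du$. For a sequence $g$ we write $\hat g(\omega)=\sum_sg(s)e^{-\mathrm is\omega}$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumptions:**

$A1$. The kernel $K$ is a symmetric probability density in the Schwartz class, and $\theta$ is twice continuously differentiable on $[0,1]$. Moreover $nh\to\infty$, and $h=O(n^{-\epsilon})$ for some $\epsilon>0$.

$\bar A1$. In addition to $A1$, the kernel vanishes outside $[-1,1]$ and $|\hat K(x)|\le Ce^{-|x|^\gamma}$ for some $\gamma>0$. The point $t$ is rational, and $h=h_0n^{-\eta}$ with $h_0>0$ and $0<\eta<1$.

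$A2$. The errors are centered and strictly stationary, $E|\mathbf e_0|^{2+\zeta}<\infty$ for some $\zeta>0$, and $\mathbf R(0)$ is positive definite.

The Gaussian kernel is allowed by $A1$. The kernel proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$ is allowed by $\bar A1$, which is used only for the counterexamples. The condition on $\mathbf R(0)$ is necessary for $\mathbf V_n$ to be invertible.

Some restriction on the kernel is unavoidable. Take the Epanechnikov kernel, let $nt$ and $N$ be integers, and let the error be $\nabla^2\varepsilon_k$ with independent random signs $\varepsilon_k$. Summation by parts shows that $N^2\sum_k w_{nk}\nabla^2\varepsilon_k$ converges in law to $\frac32(\varepsilon_0+\varepsilon_1)$.

Under $A1$, indices outside $\{1,\dots,n\}$ have $|x_k|\ge cN^\epsilon$. Poisson summation therefore gives $S_l=\mu_l+O(N^{-m})$ for every $m$, where $\mu_l=\int u^lK(u)du$. Hence
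$$
\sum_{k\in\mathbb Z}\big|w_{nk}-N^{-1}K(x_k)\big|=O(N^{-m})\quad\text{for every }m.\tag{2.1}
$$
The bias has the usual form $E\hat\theta(t)-\theta(t)=\frac12h^2\mu_2\theta''(t)+o(h^2)$ and does not depend on the errors.

**Main results:**

Call a vector sequence $X$ *rapid* if it is centered and strictly stationary, has a finite moment of some order greater than 2, and satisfies $\kappa_X(r)=O(r^{-k})$ for every $k$. Linear images of rapid sequences are rapid.

By truncation, the inequality defining $\kappa_X$ extends to unbounded Lipschitz functions. So a rapid sequence has a long-run covariance $\Sigma_X$ and a $C^\infty$ spectral density, and
$$
\Big\|\sum_kc_k'X_k\Big\|_2^2\le C\sum_k|c_k|^2.\tag{2.2}
$$
A spectral density $f$ is *flat* if $f(\omega)=O(|\omega|^k)$ as $\omega\to0$ for every $k$.

Lemmas 2.1–2.6 prepare Theorem 2.1, and Lemmas 2.7–2.9 prepare Theorem 2.2.

**Lemma 2.1.** *If $X$ is strictly stationary and $E|X_0|^{2+\zeta}<\infty$, then*
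$$\kappa_X(r)\le C\min\{\alpha_X(r),\lambda_X(r)\}^{\zeta/(4+\zeta)}.$$

*Proof.* Normalize so that $L_F=L_G=1$ and $F(0)=G(0)=0$. Then $F$ and $G$ have $L^{2+\zeta}$ norms at most $\|X_0\|_{2+\zeta}$. Clipping them to $[-T,T]$, with $T\ge1$, changes them by $O(T^{-\zeta/2})$ in $L^2$. The covariance of the clipped variables is bounded both by $4T^2\alpha_X(r)$ and by $3T\lambda_X(r)$. Therefore
$$
\kappa_X(r)\le CT^{-\zeta/2}+4T^2\min\{\alpha_X(r),\lambda_X(r)\}.
$$
Optimize over $T$. $\Box$

**Lemma 2.2.** *Let $X$ be rapid and let $\phi$ be a vector-valued Schwartz function. Then $N^{-1/2}\sum_{k\in\mathbb Z}\phi(x_k)'X_k$ converges in law to $\mathcal N\big(0,\int\langle\phi,\Sigma_X\phi\rangle\big)$, and its variance converges to that of the limit.*

*Proof.* We use the following result of Doukhan and Wintenberger [5, Theorem 2.1]. If $Y$ is real, centered and strictly stationary, $E|Y_0|^{2+\zeta}<\infty$, and $\kappa_Y(r)=O(r^{-k})$ with $k>2+1/\zeta$, then $m^{-1/2}\sum_{i=1}^mY_i\to\mathcal N(0,\Sigma_Y)$. The value $\Sigma_Y=0$ is allowed.

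First replace $\phi$ by $\sum_lb_l1_{I_l}$, with finitely many disjoint compact intervals $I_l$. The cited result applies to each block sum. The blocks contain $O(N)$ variables, carry weights $O(N^{-1/2})$, and are at least $cN$ apart. Hence their covariances are $O(N\kappa_X(\lfloor cN\rfloor))=o(1)$. The same bound holds for the difference between their joint characteristic function and the product of the marginal ones.

This proves the claim for such step functions. They approximate $\phi$ in $L^2(\mathbb R)$, so (2.2) and convergence of Riemann sums give the general case. $\Box$

We next recall a two-sided representation from [1, Theorem 8.6] and [9]. Let $Y$ be real, centered and stationary, with a spectral density $f$ such that $\int f(\omega)\omega^{-2}d\omega<\infty$. The filter $(1-e^{-\mathrm i\omega})^{-1}$ produces a centered stationary sequence $U$ with $\nabla U=Y$ and spectral density $f/|1-e^{-\mathrm i\omega}|^2$. For an integer $L\ge1$ define
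$$
\begin{aligned}
U_k^-&=U_k-\frac1L\sum_{j=1}^LU_{k-j}=\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)Y_{k-j},\\
U_k^+&=U_k-\frac1L\sum_{j=1}^LU_{k+j}=-\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)Y_{k+1+j}.
\end{aligned}\tag{2.3}
$$
Since $U$ has a spectral density, both tend to $U_k$ in $L^2$ as $L\to\infty$.

**Lemma 2.3.** *Let $X$ be rapid and let $Y_k=a'X_k$ have long-run variance zero. Then $Y=\nabla U$, where the joint sequence $(X,U)$ is rapid.*

*Proof.* The spectral density of $Y$ is smooth, even and zero at the origin. So $U$ exists and has a bounded spectral density, which gives
$$\|U_k-U_k^\pm\|_2\le CL^{-1/2}.$$
In particular $(X,U)$ is strictly stationary.

Let $X_0\in L^{2+\zeta}$. Let $D_l$ be the difference between the values of $U_0^-$ for $L=2^{l+1}$ and for $L=2^l$. Then $\|D_l\|_2\le C2^{-l/2}$ and $\|D_l\|_{2+\zeta}\le C2^l$. Define $q>2$ by $1/q=\frac34\cdot\frac12+\frac14\cdot\frac1{2+\zeta}$. Hölder's inequality gives $\|D_l\|_q\le C2^{-l/8}$. Hence $U_0=Y_0+\sum_{l\ge0}D_l$ belongs to $L^q$.

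Now let $F$ and $G$ be functions of the past and the future of $(X,U)$, with gap $r$ and $L_F=L_G=1$. Their standard deviations are at most $C$. Replace $U$ by $U^-$ in $F$, and by $U^+$ in $G$. The covariance changes by $O(L^{-1/2})$.

The new variables are functions of $uL$ and $v(L+1)$ values of $X$, listed with repetitions. The gap is still at least $r$, and each Lipschitz constant has grown by a factor of at most $1+|a|$. Consequently
$$
\kappa_{(X,U)}(r)\le C\big(L^{-1/2}+L^2\kappa_X(r)\big).
$$
The choice $L=r^{2k}$ shows that this is $O(r^{-k})$ for every positive integer $k$. $\Box$

The next lemma replaces the Beveridge–Nelson expansion of a linear process (see [15]). It requires no linear structure.

**Lemma 2.4.** *Let $\xi$ be rapid and let $P\ge0$ be an integer. There are a rapid vector sequence $(u,v)$ and matrices $B_j$ such that $\Sigma_u$ is positive definite and*
$$
\xi=\sum_{j=0}^{P-1}B_j\nabla^ju+\nabla^Pv.\tag{2.4}
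$$
*The vector $u$ may have dimension zero.*

*Proof.* For $P=0$ take $u$ empty and $v=\xi$. Given (2.4), go through the coordinates of $v$. Append each one to $u$ if the long-run covariance remains positive definite, and pad the $B_j$ with zero columns.

Afterwards, every coordinate of $v$ differs from a linear combination of the coordinates of $u$ by a sequence of long-run variance zero. Applying Lemma 2.3 once for each coordinate gives $v=B_Pu+\nabla\tilde v$, with $(u,\tilde v)$ rapid. This is (2.4) for $P+1$. $\Box$

The remainder in (2.4) will be negligible provided that no combination of the errors has a flat spectral density. The next two lemmas exclude flatness, for different reasons.

**Lemma 2.5.** *Let $X$ be real, centered and strictly stationary, with finite variance and spectral density $f$. If $\int f(\omega)\omega^{-4q}d\omega<\infty$ for an integer $q\ge1$, then $X_0$ takes a single value with probability at least $1-8\alpha_X(q)$. Hence, if $X$ is strongly mixing at any rate and $f$ is flat, then $X_0=0$ almost surely.*

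*Proof.* Let $\mathcal F_{\le k}$ and $\mathcal F_{\ge k}$ be the completed past and future $\sigma$-fields of $X$. Applying (2.3) $2q$ times gives $X=\nabla^{2q}U$, where $U_k$ is measurable for both $\mathcal F_{\le k}$ and $\mathcal F_{\ge k+2q}$. Write
$$
X_0=\sum_{j=0}^{2q}(-1)^j\binom{2q}jU_{-j}=W_1+W_2,
$$
where $W_1$ collects the terms with $j\le q$. Then $W_1$ is measurable for both $\mathcal F_{\le0}$ and $\mathcal F_{\ge q}$. Likewise $W_2$ is measurable for both $\mathcal F_{\le-q}$ and $\mathcal F_{\ge0}$.

It follows that every event $E\in\sigma(W_i)$ satisfies $P(E)(1-P(E))\le\alpha_X(q)$. Let $m_i$ be a median of $W_i$. Each of the events $\{W_i<m_i\}$ and $\{W_i>m_i\}$ has probability at most $1/2$, and therefore at most $2\alpha_X(q)$. Thus $P(X_0\ne m_1+m_2)\le8\alpha_X(q)$.

For the last assertion, let $q\to\infty$. Then $X_0$ is constant, and it is centered. $\Box$

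The following is a form of the classical Denjoy–Carleman uniqueness theorem (see [11]). We include a proof.

**Lemma 2.6.** *Let $\varphi$ be regular, with $\sum\varphi(r)/r^2=\infty$. Then $\varphi(r)/\log r\to\infty$. If a covariance sequence satisfies $R(r)=O(e^{-\varphi(|r|)})$ and its spectral density is flat, then $R(0)=0$.*

*Proof.* Let $\sigma(x)$ be the right derivative of the convex function $\varphi(e^x)$. If $\sigma$ were bounded, the series would converge. Hence $\sigma(x)\to\infty$, which proves the first claim.

Flatness gives $\sum_rr^kR(r)=0$ for all $k\ge0$. Thus, for every $k$,
$$
H(z):=\sum_{r\in\mathbb Z}\frac{R(r)}{z-r}=z^{-k}\sum_{r\in\mathbb Z}\frac{r^kR(r)}{z-r}.
$$
The function $H$ is bounded and analytic on $\operatorname{Im}z\ge1$. For large $z$ in this half-plane, put $\sigma=\sigma(\log|z|)\ge3$ and $k=\lfloor\sigma\rfloor-2$. Convexity gives $e^{-\varphi(r)}\le e^{-\varphi(|z|)}(|z|/r)^\sigma$ for $r\ge1$, so
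$$
|H(z)|\le C|z|^{\sigma-k}e^{-\varphi(|z|)}\sum_{r\ge1}r^{k-\sigma}\le C|z|^3e^{-\varphi(|z|)}.
$$
Therefore $\int\log|H(x+\mathrm i)|\,(1+x^2)^{-1}dx=-\infty$. A bounded analytic function on the half-plane with this property vanishes identically [11, Chapter III]. So the residue $R(0)$ of $H$ at the origin is zero. $\Box$

For the counterexamples we need high-pass filters with rapidly decaying coefficients. We build them from Ingham's product [8].

**Lemma 2.7.** *Let $\varphi\ge0$ be nondecreasing, with $\sum\varphi(r)/r^2<\infty$. Put $\psi(0)=0$ and $\psi(r)=\varphi(2r)+\sqrt r$ for $r\ge1$. For each $\delta\in(0,1]$ there is a real sequence $g$ with $|g(s)|\le C_\delta e^{-\psi(|s|)}$ and $0\le\hat g\le1$, such that*
$$\hat g(\omega)=0\ \text{ for }|\omega|\le\delta/12,\qquad \hat g(\omega)=1\ \text{ for }\delta/4\le|\omega|\le\pi.$$

*Proof.* Let $r_k$ be the least positive integer with $\psi(r_k)\ge k$. Then
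$$
\sum_{k\ge1}\frac1{r_k}=\sum_{r\ge1}\frac{\#\{k:r_k\le r\}}{r(r+1)}\le\sum_{r\ge1}\frac{\psi(r)}{r^2}<\infty.
$$
Choose $k_0$ with $\sum_{k>k_0}3/r_k\le\delta/12$. The product
$$\chi(s)=\prod_{k>k_0}\frac{\sin(3s/r_k)}{3s/r_k}$$
is the characteristic function of a symmetric continuous law $\rho$ on $[-\delta/12,\delta/12]$. For an integer $s$, at least $\psi(|s|)-k_0-1$ of its factors have modulus at most $1/3$. Hence $|\chi(s)|\le Ce^{-\psi(|s|)}$. Now take
$$g(s)=1_{\{s=0\}}-\chi(s)\frac{\sin(\delta s/6)}{\pi s},$$
with the quotients defined by continuity at $s=0$. Its transform is $1-\rho*1_{[-\delta/6,\delta/6]}$. $\Box$

Under $\bar A1$, call $n$ *admissible* if $nt$ is an integer, $N>1$, $S_0S_2>0$ and $h<\min(t,1-t)$. The ratio of consecutive admissible values of $N$ tends to 1. For admissible $n$ we have $S_1=0$, and we write
$$w(k)=w_{n,nt+k}=\frac{K(k/N)}{NS_0}.$$
These weights are nonnegative, sum to 1 and vanish for $|k|>N$.

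**Lemma 2.8.** *Assume $\bar A1$, and let $\delta\in(0,1]$ and $D>0$. There are arbitrarily large admissible $n$ for which $M=\max_{\delta/4\le\omega\le\delta}|\hat w(\omega)|$ satisfies*
$$
M\ge e^{-N^2},\qquad\max_{\delta\le|\omega|\le\pi}|\hat w(\omega)|\le N^{-D}M.
$$

*Proof.* The function $\hat w$ is a trigonometric polynomial of degree at most $\lfloor N\rfloor$, and $\hat w(0)=1$. Lagrange interpolation in $e^{-\mathrm i\omega}$ at $2\lfloor N\rfloor+1$ equally spaced points of $[\delta/4,\delta]$ gives $1\le(2N+1)(C_\delta N)^{2N}M$. So the first inequality holds for all large admissible $n$.

Put $\Psi(x)=\sup_{y\ge x}y^2|\hat K(y)|$. It is positive, because $\hat K$ is a nonzero entire function. If $\Psi(2x)>x^{-D-1}\Psi(x)$ held for all large $x$, we would have $\log\Psi(2^j)\ge-Cj^2$, contrary to $\bar A1$. So there are arbitrarily large $x$ with
$$\Psi(2x)\le x^{-D-1}\Psi(x).$$
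For such $x$ the supremum $\Psi(x)$ is attained at some $y\in[x,2x]$. Choose an admissible $n$ with $2x\le N\delta\le4x$. By Poisson summation,
$$
S_0\hat w(\omega)=\sum_{m\in\mathbb Z}\hat K\big(N(\omega+2\pi m)\big).
$$
For $\delta\le|\omega|\le\pi$ this sum has modulus at most $C_\delta N^{-2}\Psi(2x)$. At the point $\omega=y/N\in[\delta/4,\delta]$, the terms with $m\ne0$ obey the same bound, while the term $m=0$ has modulus at least $N^{-2}\Psi(x)$. The ratio of the two maxima is therefore $O(x^{-D-1})$. Since $N\le4x/\delta$, the second inequality follows. $\Box$

**Lemma 2.9.** *Let $T_j=Z_j+R_j$. Suppose that, for some $\tau_j>0$ and $c>0$,*
$$
P(|Z_j|\le\tau_j/j)\ge\tfrac12,\qquad P(|Z_j|>\tau_j/2)\ge c,\qquad\|R_j\|_2\le2\tau_j/j.
$$
*Then no deterministic centering and scaling make $T_j$ converge in law to $\mathcal N(0,1)$.*

*Proof.* We have $\liminf P(|T_j|\le\epsilon\tau_j)\ge1/2$ for every $\epsilon>0$, and $\liminf P(|T_j|>\tau_j/4)\ge c$.

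If such a normalization existed, the Kolmogorov distance from the law of $T_j/\tau_j$ to some normal law would tend to zero. By the first bound, the variances and the means of these normal laws would tend to zero. This contradicts the second bound. $\Box$

**Theorem 2.1.** *Assume $A1$, $A2$ and one of the following conditions:*

*(i) $\alpha_{\mathbf e}(r)=O(r^{-k})$ for every $k$;*

*(ii) $\kappa_{\mathbf e}(r)$ or $\lambda_{\mathbf e}(r)$ is $O(e^{-\varphi(r)})$, where $\varphi$ is regular and $\sum\varphi(r)/r^2=\infty$.*

*Then $\mathbf V_n$ is invertible for large $n$, and*
$$
\mathbf V_n^{-1/2}\big(\hat\theta(t)-E\hat\theta(t)\big)\to\mathcal N(0,\mathbf I_d).\tag{2.5}
$$
*Moreover, for each $a\ne0$ the spectral density $f_a$ of $a'\xi$ satisfies $2\pi f_a(\omega)\sim\sigma_a^2\omega^{2p}$ as $\omega\to0$, for an integer $p=p(a)\ge0$ and some $\sigma_a>0$, and*
$$
(nh)^{p+1/2}\,a'\big(\hat\theta(t)-E\hat\theta(t)\big)\to\mathcal N\Big(0,\ \sigma_a^2\int K^{(p)}(u)^2du\Big).\tag{2.6}
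$$

*Proof.* In case (ii), Lemma 2.1 gives $\kappa_\xi(r)=O(e^{-c\varphi(r)})$, and $c\varphi$ satisfies the hypotheses of Lemma 2.6. In case (i), Lemma 2.1 gives $\kappa_\xi(r)=O(r^{-k})$ for all $k$. So $\xi$ is rapid in both cases. By $A2$, together with Lemma 2.5 in case (i) and Lemma 2.6 in case (ii), no $f_a$ with $a\ne0$ is flat.

*Step 1: a uniform lower bound for the variance.* The sets
$$\{a:|a|=1,\ f_a^{(j)}(0)=0\text{ for }0\le j\le J\}$$
are compact, decrease with $J$ and have empty intersection. So for some $J$ we have $\sum_{j\le J}|f_a^{(j)}(0)|\ge c$ on the unit sphere.

Put $T_n=N^{-1/2}\sum_{k\in\mathbb Z}K(x_k)\xi_k$. If $c_0$ is small, $n$ is large and $|\omega|\le c_0/N$, then
$$
\Big|\sum_kK(x_k)e^{\mathrm ik\omega}\Big|\ge\sum_kK(x_k)(1-c_0|x_k|)\ge N/2.
$$
We apply Taylor's formula and the equivalence of norms on polynomials of degree at most $J$. Uniformly in $|a|=1$, for large $n$,
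$$
\operatorname{Var}(a'T_n)\ge\frac14\int_{-c_0}^{c_0}|f_a(x/N)|\,dx
\ge c\sum_{j\le J}|f_a^{(j)}(0)|N^{-j}-CN^{-J-1}\ge cN^{-J}.
$$
By (2.1), the smallest eigenvalue of $N\mathbf V_n$ is also at least $cN^{-J}$.

*Step 2: reduction to a nondegenerate vector.* Apply Lemma 2.4 with $P=J+1$, and put
$$Z_{nj}=N^{j-1/2}\sum_kK(x_k)\nabla^ju_k.$$
Summation by parts gives
$$
Z_{nj}=N^{-1/2}\sum_k\big\{(-1)^jK^{(j)}(x_k)+\rho_{nk}\big\}u_k,\qquad\sum_k\rho_{nk}^2=O(N^{-1}).\tag{2.7}
$$
By (2.2), Lemma 2.2 and the Cramér–Wold device, $Z_n=(Z_{nj})_{j<P}$ converges in law to a centered Gaussian vector $Z$, and the covariance matrices converge.

The variance of $\sum_jb_j'Z_j$ is $\int\langle\phi,\Sigma_u\phi\rangle$, where $\phi=\sum_j(-1)^jK^{(j)}b_j$. The Fourier transform of $\phi$ is $\hat K$ times a polynomial, and $\hat K(0)=1$. Hence $\phi=0$ only if all $b_j=0$. So $Z$ has a positive definite covariance matrix.

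The computation (2.7) also shows that $\nabla^Pv$ contributes $O(N^{-P})$ to $T_n$ in $L^2$. Using (2.1), we obtain
$$
\sqrt N\big(\hat\theta(t)-E\hat\theta(t)\big)=\sum_{j<P}N^{-j}B_jZ_{nj}+O_{L^2}(N^{-P}).
$$

*Step 3: the limits.* Fix a unit vector $b$. By Steps 1 and 2, there are deterministic vectors $m_n$ with
$$
b'\mathbf V_n^{-1/2}\big(\hat\theta(t)-E\hat\theta(t)\big)=m_n'Z_n+O_{L^2}(N^{J/2-P}).
$$
The left side has variance 1, so $\operatorname{Var}(m_n'Z_n)\to1$. Since $Z$ is nondegenerate, the sequence $m_n$ is bounded. Along any subsequence on which $m_n$ converges, $m_n'Z_n$ tends in law to $\mathcal N(0,1)$. This proves (2.5).

Finally, $f_a$ is smooth, even, nonnegative and not flat, which gives $p$ and $\sigma_a$. Applying Lemma 2.3 $p$ times gives $a'\xi=\nabla^pU$, where $U$ is rapid with long-run variance $\sigma_a^2$. Then (2.1), the computation (2.7) and Lemma 2.2 give (2.6). $\Box$

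**Theorem 2.2.** *Assume $\bar A1$. In each of the following cases there are bounded errors that satisfy $A2$ and the stated bound, and for which no coordinate of $\hat\theta(t)$ converges to $\mathcal N(0,1)$ under any deterministic centering and scaling.*

*(i) $\alpha_{\mathbf e}(r)=O(b(r))$, where $b$ is any given positive nonincreasing sequence that fails to be $O(r^{-k})$ for some $k$.*

*(ii) $\kappa_{\mathbf e}(r)+\lambda_{\mathbf e}(r)=O(e^{-\varphi(r)})$, where $\varphi\ge0$ is any given nondecreasing function with $\sum\varphi(r)/r^2<\infty$.*

*Proof.* We superpose independent sparse sequences, a standard device for counterexamples to the central limit theorem (compare [7]). Let the variables $\varepsilon_s^{(j)}$, for $j\ge2$ and $s\in\mathbb Z$, be independent. Each takes the values $\pm1$ with probability $q_j/2$ each, and is zero otherwise. Put
$$
X_k=\sum_{j\ge2}a_j\sum_sg_j(s)\varepsilon^{(j)}_{k-s},
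$$
where $a_j>0$ and the $g_j$ are nonzero filters with $|\hat g_j|\le1$. Let the coordinates of $\xi$ be independent copies of $X$, and put $\mathbf e=\mathbf A\xi$. In both cases $X$ will be bounded, so $A2$ holds.

For admissible $n$, each coordinate of $\hat\theta(t)-E\hat\theta(t)$ has the law of $\sum_jZ_{j,n}$, where
$$
Z_{j,n}=\sum_sc_s\varepsilon_s^{(j)},\qquad c_s=c_s(j,n)=a_j\sum_kg_j(k)w(s+k).
$$
By Parseval's identity,
$$
\|Z_{j,n}\|_2\le a_j\max|\hat g_j\hat w|\le a_j.\tag{2.8}
$$

We choose the parameters by induction on $j$, together with increasing admissible sample sizes $n_j$ and levels $\tau_j>0$. At stage $j$ we first fix $a_j\le2^{-j}$ so small that $a_j\le2^{-j}\tau_l/l$ for all $l<j$. By (2.8), this rule ensures that $\sum_{l>j}\|Z_{l,n_j}\|_2\le\tau_j/j$ for every $j$. We then arrange that, for $n=n_j$:

- (a) $P(|Z_{j,n}|>\tau_j/j)\le1/2$;
- (b) $q_j\,\#\{s:|c_s|>\tau_j/2\}\ge c_*$, where $c_*>0$ does not depend on $j$;
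- (c) $\sum_{l<j}\|Z_{l,n}\|_2\le\tau_j/j$.

By (b) and Lévy's inequality for independent symmetric summands,
$$
P(|Z_{j,n}|>\tau_j/2)\ge\tfrac12P\Big(\sup_s|c_s\varepsilon_s^{(j)}|>\tau_j/2\Big)\ge\tfrac12(1-e^{-c_*}).
$$
Lemma 2.9 then gives the conclusion. It remains to obtain (a)–(c) and the bound on the dependence.

*Case (i).* Fix an integer $k\ge1$ such that $b(m)\ge m^{-k}$ for infinitely many $m$, and put $p=k+2$. Fix an interval $I$ and a number $c_1>0$ such that $|K^{(p)}|>c_1$ on $I$.

At stage $j$ take a large $m=m_j$ with $b(m)\ge m^{-k}$, and an admissible $n$ with $m^p\le N\le2m^p$. Put $\ell=\lfloor m/p\rfloor$ and $q_j=1/(6N)$. Let $g_j$ be the coefficient sequence of $2^{-p}(1-z^\ell)^p$. Since $\sum_s|g_j(s)|=1$, the sequence $X$ is bounded.

The mean value theorem for finite differences gives
$$
c_s=\frac{a_j}{NS_0}\Big(-\frac{\ell}{2N}\Big)^pK^{(p)}(x)\quad\text{for some }x\in\Big[\frac sN,\frac{s+m}N\Big].\tag{2.9}
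$$
Set $\tau_j=2c_1a_j(\ell/2N)^p/(NS_0)$. At most $3N$ of the $c_s$ are nonzero, so $P(Z_{j,n}\ne0)\le1/2$, which gives (a). For large $m$, at least $|I|N/2$ of them exceed $\tau_j/2$ in modulus. This gives (b) with $c_*=|I|/12$.

Formula (2.9) for the earlier filters, which are already fixed, gives
$$\sum_{l<j}\|Z_{l,n}\|_2\le C_jN^{-p-1/2}.$$
The ratio of this bound to $\tau_j$ is $O(N^{1/2}\ell^{-p})=O(m^{-p/2})$. So (c) holds for large $m$. For large $m$ we also have $m_jq_j\le m^{-k-1}\le2^{-j}b(m_j)$.

The past $(X_i)_{i\le0}$ depends only on innovations with $s\le0$. Among these, the future $(X_i)_{i\ge r}$ involves only the $\varepsilon_s^{(j)}$ with $r-m_j\le s\le0$. Replacing them by zero gives a sequence independent of the past. It differs from the true future with probability at most $\sum_{j:m_j\ge r}m_jq_j$. Doing this for all $d$ coordinates, we get
$$
\alpha_{\mathbf e}(r)\le d\sum_{j:m_j\ge r}2^{-j}b(m_j)\le d\,b(r).
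$$

*Case (ii).* Let $g_j$ be the filter of Lemma 2.7 for $\delta_j=12^{-j}$. When fixing $a_j$, require also that
$$
a_j|g_j(s)|\le2^{-j}e^{-\psi(|s|)}\quad\text{for all }s.\tag{2.10}
$$
Then $X$ is bounded. Deleting the terms with $|s|\ge r/2$ changes $X_k$ by at most
$$\sum_{|s|\ge r/2}e^{-\psi(|s|)}\le Ce^{-\varphi(r)}.$$
It also makes any past and future with gap $r$ independent.

Let $\tilde F$ and $\tilde G$ be the test variables evaluated on these truncated errors. Then
$$\operatorname{Cov}(F,G)=\operatorname{Cov}(F-\tilde F,G)+\operatorname{Cov}(\tilde F,G-\tilde G).$$
Here $|F-\tilde F|\le CL_Fe^{-\varphi(r)}$ and $|G-EG|\le CL_G$, and the second term is treated in the same way. Hence $\lambda_{\mathbf e}(r)\le\kappa_{\mathbf e}(r)\le Ce^{-\varphi(r)}$.

At stage $j$ apply Lemma 2.8 with $\delta=\delta_j$ and $D=6+7\log_2j$, taking $n$ large. Since $\hat g_j=1$ on $[\delta/4,\delta]$, we have $\sum_s|c_s|\ge a_jM$. By (2.10),
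$$
\sum_{|s|>N^5}|c_s|\le\sum_{|k|\ge N^5-N}e^{-\sqrt{|k|}}\le e^{-2N^2}.
$$
Because $M\ge e^{-N^2}$, it follows that $\max_s|c_s|\ge MN^{-6}$ for large $n$. Define
$$Q(\tau)=\sum_s\min(1,c_s^2/\tau^2).$$
The last two estimates show that
$$
1\le Q(\tau)\le4N^5\qquad\text{for }MN^{-D}\le\tau\le MN^{-6}.
$$

The levels $MN^{-6}j^{-i}$, for $0\le i\le\lceil6\log_2N\rceil$, all lie in this range. The function $Q$ cannot double at every step from one level to the next, since it would then reach $N^6$. Hence there is a level $\tau_j$ with
$$
\tau_j/j\ge MN^{-D},\qquad Q(\tau_j)\ge1,\qquad Q(\tau_j/j)\le2Q(\tau_j).
$$
Put $q_j=1/(4Q(\tau_j))$.

For (a), apply a union bound to the terms with $|c_s|>\tau_j/j$ and Chebyshev's inequality to the others. This gives
$$P(|Z_{j,n}|>\tau_j/j)\le q_jQ(\tau_j/j)\le\tfrac12.$$

For (b), let $\nu=\#\{s:|c_s|>\tau_j/2\}$. Since $j\ge2$,
$$Q(\tau_j)\le\nu+\tfrac14Q(\tau_j/2)\le\nu+\tfrac12Q(\tau_j).$$
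Therefore $q_j\nu\ge1/8$.

For (c), note that every $\hat g_l$ with $l<j$ vanishes on $[-\delta_j,\delta_j]$. By (2.8) and Lemma 2.8,
$$\sum_{l<j}\|Z_{l,n}\|_2\le MN^{-D}\sum_{l<j}a_l\le\tau_j/j.\qquad\Box$$

## 3. Conclusions

When $\Sigma_0$ is invertible, polynomial rates suffice for asymptotic normality under both strong mixing and weak dependence. When $\Sigma_0$ is unrestricted, the two frameworks differ. For example, the rate $e^{-\sqrt r}$ guarantees a normal limit for strongly mixing errors, but not for $\kappa$- or $\lambda$-weakly dependent errors. Geometric rates suffice in both frameworks, and each combination of the estimates then fluctuates at a rate $(nh)^{-p-1/2}$ with an integer $p$.

Sufficiency holds for all kernels in $A1$, including the Gaussian kernel. Necessity has been proved for the compactly supported kernels in $\bar A1$. We have not treated the estimation of $p$ and $\sigma_a$, which confidence intervals based on (2.6) would require.

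## References

[1] R.C. Bradley, *Introduction to Strong Mixing Conditions*, Vol. 1, Kendrick Press, 2007.

[2] P. Burman, R.H. Shumway, Semiparametric modeling of seasonal time series, J. Time Ser. Anal. 19 (1998), 127–145.

[3] Z. Cai, R. Chen, Flexible seasonal time series models, Advances in Econometrics 20B (2006), 63–87.

[4] P. Doukhan, S. Louhichi, A new weak dependence condition and applications to moment inequalities, Stochastic Process. Appl. 84 (1999), 313–342.

[5] P. Doukhan, O. Wintenberger, An invariance principle for weakly dependent stationary general models, Probab. Math. Statist. 27 (2007), 45–73.

[6] H. Helson, D. Sarason, Past and future, Math. Scand. 21 (1967), 5–16.

[7] N. Herrndorf, Stationary strongly mixing sequences not satisfying the central limit theorem, Ann. Probab. 11 (1983), 809–813.

[8] A.E. Ingham, A note on Fourier transforms, J. London Math. Soc. 9 (1934), 29–32.

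[9] S. Janson, On degenerate sums of $m$-dependent variables, J. Appl. Probab. 52 (2015), 1146–1155.

[10] K.-H. Kim, H.-M. Pak, Asymptotic normality of estimates in flexible seasonal time series model with weak dependent error terms, arXiv:1303.4857.

[11] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[12] V.P. Leonov, On the dispersion of time-dependent means of a stationary stochastic process, Theory Probab. Appl. 6 (1961), 87–93.

[13] M.H. Neumann, A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics, ESAIM Probab. Stat. 17 (2013), 120–134.

[14] M. Peligrad, S. Utev, Central limit theorem for linear processes, Ann. Probab. 25 (1997), 443–456.

[15] P.C.B. Phillips, V. Solo, Asymptotics for linear processes, Ann. Statist. 20 (1992), 971–1001.

[16] P.M. Robinson, Large-sample inference for nonparametric regression with dependent errors, Ann. Statist. 25 (1997), 2054–2083.
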